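\documentclass[conference]{IEEEtran}
\usepackage{amsmath,cite,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\UI}{\mathit{UI}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\dec}{\mathsf{dec}}

\begin{document}
\title{Privacy-Constrained Remote Source Coding Against Efficient Eavesdroppers via Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of a finite memoryless source with a remote public part and a remote secret part, when the decoder and the eavesdropper have different side information. All parties run in polynomial time, and we assume indistinguishability obfuscation and an injective pseudorandom generator. When leakage is measured by pseudoentropy, privacy costs nothing unless the decoder's side information is a degraded version of the pair formed by the secret and the eavesdropper's side information. For the degraded case we give a single-letter achievable region, using a public code whose generating randomness is discarded. In this region, unique information replaces the one-way secret key rate of the classical solution. The region is optimal if that pair determines the source, if the eavesdropper has no side information, or if she can simulate the decoder's side information from her own. When leakage is measured by the logarithmic loss of predicting the secret symbols in random order, we determine the rate-distortion-leakage region for every source. The converses need no cryptographic assumption.
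\end{abstract}

\section{Introduction}
A compressed record is usually published for one purpose, but it also says something about attributes that its owner would rather keep private. Kittichokechai and Caire \cite{kc} modeled this conflict as a remote source coding problem. An encoder describes data $X^n$. A decoder with side information $Y^n$ estimates a public attribute $Y_p^n$, while an eavesdropper with side information $Z^n$ should learn little about a secret attribute $S^n$ (written $Y_s^n$ in \cite{kc}). Their inner and outer bounds on the rate-distortion-leakage region meet if $X-Y-(S,Z)$ or $X-(S,Z)-Y$ is a Markov chain, but not in general.

In this work we keep the model and require all parties to run in polynomial time. The encoder and decoder still share no key, the decoder holds nothing private except $Y^n$, and there is a single message. Assuming indistinguishability obfuscation and an injective pseudorandom generator, we obtain three results. The first two measure leakage by pseudoentropy.
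\begin{itemize}
\item If $Y$ is not degraded with respect to $(S,Z)$, every Wyner--Ziv rate-distortion pair is achievable with no leakage beyond $I(S;Z)$ (Theorem~\ref{th:free}).
\item Otherwise a Wyner--Ziv description $V$ can be sent with leakage $I(S;V,Z)-\UI(V;Y\backslash Z)$, where $\UI$ is the unique information of Bertschinger et al.\ \cite{broja}. Here the randomness that generates the public code must be discarded. We prove optimality in three cases (Theorem~\ref{th:ui}). They include all sources with $S=X$ and all sources with constant $Z$.
\item If leakage is measured by sequential prediction in random order, we find the region for all sources (Theorem~\ref{th:log}). The leakage is $I(S;Z)+(1-\tau)I(V;S|Z)$, where $\tau$ is the fraction of the secret that the eavesdropper needs in order to simulate $Y$.
\end{itemize}
Both measures reduce to that of \cite{kc} when the eavesdropper is unbounded. We do not solve the unbounded problem.

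Source coding with a correlated secret goes back to Yamamoto \cite{yam}. Villard and Piantanida \cite{vp} solved the unbounded problem for $S=Y_p=X$, and Asoodeh et al.\ \cite{aal} studied lossless coding with a remote secret. The closest computational results concern wiretap channels. Ishai et al.\ \cite{ikls} introduced the idea of obfuscating a typicality test, and showed with idealized obfuscation that secret communication is possible whenever the main channel is not degraded. In \cite{ijlsz} this was proved for binary inputs under the assumption used here, by introducing a list decoder in the security proof. We use both ideas, together with subspace hiding \cite{zha} and punctured programs \cite{sw}.

Those works ask whether a message can be hidden completely. A tradeoff requires the exact amount that stays hidden, at the optimal description rate. We obtain it from a tree code whose rate reaches the unique information. The matching converse is an attack that steers an arbitrary lossy decoder, one symbol at a time, onto forged side information.

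\textit{Notation}: Alphabets are finite and logarithms are binary. We write $X_i^j=(X_i,\ldots,X_j)$, and $X^{n\setminus i}$ for $X^n$ without its $i$th entry. For a variable $B$ correlated with $X$, the relation $Y\preceq B$ means that some channel applied to $B$ gives $Y'$ with $(X,Y')\sim P_{XY}$. The unique information is
\[
\UI(V;Y\backslash Z)=\min_{Q:\,Q_{VY}=P_{VY},\;Q_{VZ}=P_{VZ}} I_Q(V;Y|Z).
\]
In particular, $\UI(X;Y\backslash B)=0$ if and only if $Y\preceq B$.

\section{Computationally Secure Remote Source Coding}

\subsection{Problem Formulation}
Let $(X^n,Y_p^n,S^n,Y^n,Z^n)$ be i.i.d.\ with a fixed law, and let $d:\mathcal Y_p\times\hat{\mathcal Y}_p\to[0,\infty)$ be a distortion measure.

An algorithm is \emph{efficient} if it is a family of randomized circuits of size polynomial in $n$. The polynomial may depend on the source and on the slack $\delta$ below. Such circuits can sample a distribution on a set of polynomial size with error $2^{-n}$, and we ignore this error. A sequence is \emph{negligible} if it is $n^{-\omega(1)}$. We write $U\approx U'$ if every efficient algorithm has negligible advantage in distinguishing $U$ from $U'$.

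\begin{definition}\label{def:code}
A code consists of three efficient algorithms:
\begin{itemize}
\item a generator, which outputs a public string $C$ independent of the sources and discards its random bits,
\item an encoder, which maps $(C,X^n)$ to a binary string $W$ of fixed length,
\item a deterministic decoder, which maps $(C,W,Y^n)$ to $\hat Y_p^n$.
\end{itemize}
The public view is $O=(C,W)$. The code is an $(R,D,\delta)$-code if, for all large $n$, the length of $W$ is at most $n(R+\delta)$ and $\sum_i E[d(Y_{p,i},\hat Y_{p,i})]\le n(D+\delta)$. \hfill$\lozenge$
\end{definition}

\begin{definition}\label{def:hill}
The region $\mathcal R_c$ consists of the tuples $(R,D,L)$ with the following property. For every $\delta>0$ there are an $(R,D,\delta)$-code and variables $\tilde O$, jointly distributed with $(S^n,Z^n)$, such that
\begin{align}
(O,S^n,Z^n)&\approx(\tilde O,S^n,Z^n),\label{eq:ind}\\
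I(S^n;\tilde O,Z^n)&\le n(L+\delta)\quad\text{for all large }n.\label{eq:leak}
\end{align}
\hfill$\lozenge$
\end{definition}

Thus no efficient observer, even one who is handed the secret, can tell the system from one that leaks at rate $L$. This is the Shannon-entropy form of relaxed conditional pseudoentropy \cite{hill,rey}. With unbounded distinguishers in \eqref{eq:ind}, continuity of entropy turns \eqref{eq:leak} into the leakage constraint of \cite{kc}.

\begin{assumption}\label{as:io}
The following two objects exist.
\begin{itemize}
\item An indistinguishability obfuscator. This is an efficient map $\iO$ from circuits to circuits that preserves the function computed, and satisfies $\iO(P)\approx\iO(P')$ whenever $P,P'$ have the same polynomial size and compute the same function.
\item An injective pseudorandom generator $\G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, $\kappa\ge1$, secure against circuits of size polynomial in $\kappa$.
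\end{itemize}
\end{assumption}

This is the assumption of \cite{ijlsz}. An obfuscator is constructed from well-studied hardness assumptions in \cite{jls}.

\subsection{Results}
Throughout, $V$ is obtained from $X$ by a test channel $P_{V|X}$, and $g:\mathcal V\times\mathcal Y\to\hat{\mathcal Y}_p$ is a reconstruction function.

\begin{theorem}[Non-degraded side information]\label{th:free}
Let Assumption~\ref{as:io} hold and let $Y\not\preceq(S,Z)$. Then $\mathcal R_c$ is the set of all $(R,D,L)$ satisfying
\begin{align}
R&\ge I(X;V|Y),\label{eq:R}\\
D&\ge E[d(Y_p,g(V,Y))],\label{eq:D}
\end{align}
and $L\ge I(S;Z)$, for some $P_{V|X}$ and $g$ with $|\mathcal V|\le|\mathcal X|+1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:free}. A vanishing fraction of the source transports a short key, which encrypts the Wyner--Ziv description. The string $C$ is empty.
\end{IEEEproof}

For an unbounded eavesdropper, this region was obtained in \cite[Corollary 1]{kc} when $Y$ can simulate $(S,Z)$. For an efficient one it is enough that $(S,Z)$ cannot simulate $Y$. We now turn to the remaining sources.

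\begin{theorem}[Degraded side information]\label{th:ui}
Let $Y\preceq(S,Z)$. Let $\mathcal R^*$ be the closure of the set of all $(R,D,L)$ satisfying \eqref{eq:R}, \eqref{eq:D} and
\begin{equation}\label{eq:L}
L\ge I(S;V,Z)-\UI(V;Y\backslash Z)
\end{equation}
for some $P_{V|X}$ and $g$ with $|\mathcal V|\le|\mathcal X|+|\mathcal Y||\mathcal Z|+3$. Under Assumption~\ref{as:io}, $\mathcal R^*\subseteq\mathcal R_c$. Without that assumption, $\mathcal R_c\subseteq\mathcal R^*$ in each of the following cases:
\begin{enumerate}
\item[(i)] $X$ is a function of $(S,Z)$;
\item[(ii)] $Z$ is constant;
\item[(iii)] $Y\preceq Z$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Appendix~\ref{app:ach}, and the converse in Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{remark}
If $X-(S,Z)-Y$, the optimal leakage in \cite[Corollary 2]{kc} can be rearranged as
\begin{equation}\label{eq:IT}
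I(S;V,Z)-\max_{P_{U|V}}\,[I(V;Y|U)-I(V;Z|U)].
\end{equation}
The last term is a one-way secret key rate from $V$. Unique information is a known upper bound on such rates \cite{rboj}. Theorem~\ref{th:ui} shows that the upper bound is attained against efficient eavesdroppers, with no increase in $R$. \hfill$\lozenge$
\end{remark}

The two theorems settle the computational version of the problem in \cite{vp}, and the case of an uninformed eavesdropper.

\begin{corollary}\label{cor:direct}
Let Assumption~\ref{as:io} hold and let $S=X$. For every law of $(X,Y_p,Y,Z)$, the region $\mathcal R_c$ is given by \eqref{eq:R}, \eqref{eq:D} and $L\ge I(X;V,Z)-\UI(V;Y\backslash Z)$.
\end{corollary}

\begin{corollary}\label{cor:noZ}
Let Assumption~\ref{as:io} hold and let $Z$ be constant. The region $\mathcal R_c$ is given by \eqref{eq:R} and \eqref{eq:D}, together with $L\ge I(V;S)-I(V;Y)$ if $Y\preceq S$, and $L\ge0$ otherwise.
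\end{corollary}

\begin{remark}
If $Y\preceq(S,Z)$ and none of (i)--(iii) holds, we prove only achievability of $\mathcal R^*$. Our codes are efficient in the asymptotic sense and are not meant to be practical. \hfill$\lozenge$
\end{remark}

\subsection{Binary Example}\label{sec:ex}
Let $X=Y_p$ be a uniform bit, let $Y$ be its output through a BSC($p$) with $0<p<1/2$, and require Hamming distortion $D=0$. Then $V$ must determine $X$, so we may take $V=X$. Let $B$ be the output of an erasure channel with input $X$ and erasure probability $e$. Recall that $Y\preceq B$ if and only if $e\le2p$. We write $h$ for the binary entropy function.

\emph{(a) Remote secret}: Let $S=B$ and let $Z$ be constant. An unbounded eavesdropper learns at least $I(X;S)-I(X;Y)=h(p)-e$ bits per symbol, because lossless decoding forces $H(X^n|W)\le nI(X;Y)+o(n)$. By Corollary~\ref{cor:noZ}, the minimum leakage in $\mathcal R_c$ is $h(p)-e$ for $e\le2p$ and zero for $e>2p$. For $p=0.1$ it jumps from $0.269$ to $0$ at $e=0.2$.

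\emph{(b) Informed eavesdropper}: Let $S=X$, $Z=B$ and $2p<e\le4p(1-p)$. Then $Z$ is less noisy than $Y$, and \eqref{eq:IT} equals one bit, so an unbounded eavesdropper learns everything. The coupling that attains $\UI$ puts all errors of $Y$ on erased positions. Corollary~\ref{cor:direct} therefore gives the minimum leakage $1-e(1-h(p/e))<1$.

\section{Logarithmic Loss Leakage}
Equivocation is the smallest logarithmic loss of an eavesdropper who predicts the secret symbols one by one and sees each symbol after predicting it \cite{sc}. Restricting her to be efficient gives a second measure of leakage, related to next-block pseudoentropy \cite{hrv}. We use a random order, so that the encoder cannot rely on particular symbols being disclosed last.

\begin{definition}\label{def:log}
Let $\pi$ be a uniformly random permutation of $\{1,\ldots,n\}$, independent of all else. A predictor receives $(O,Z^n,\pi)$. For $i=1,\ldots,n$, it outputs a distribution $q_i$ on $\mathcal S$ and then receives $S_{\pi(i)}$. The region $\mathcal R_{\log}$ consists of the tuples $(R,D,L)$ such that, for every $\delta>0$, some $(R,D,\delta)$-code satisfies
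\[
\liminf_{n\to\infty}\frac1n\sum_{i=1}^nE\Big[\log\frac1{q_i(S_{\pi(i)})}\Big]\ge H(S)-L-\delta
\]
for every efficient predictor. \hfill$\lozenge$
\end{definition}

The best unbounded predictor has total loss $H(S^n|O,Z^n)$ in any order, which again gives the constraint of \cite{kc}.

For $t\in[0,1]$, let $Z_t$ consist of $Z$ and a copy of $S$ that is independently erased with probability $1-t$. Define
\[
\tau=\min\{t\in[0,1]:Y\preceq Z_t\},
\]
with $\tau=1$ if the set is empty. This number is computed by a linear program.

\begin{theorem}\label{th:log}
Let Assumption~\ref{as:io} hold. For every source, $\mathcal R_{\log}$ is the set of all $(R,D,L)$ satisfying \eqref{eq:R}, \eqref{eq:D} and
\begin{equation}\label{eq:Llog}
L\ge I(S;Z)+(1-\tau)I(V;S|Z)
\end{equation}
for some $P_{V|X}$ and $g$ with $|\mathcal V|\le|\mathcal X|+2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:log}. The string $C$ is empty, and the converse does not use Assumption~\ref{as:io}.
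\end{IEEEproof}

\subsection{Secure Information Bottleneck}
Suppose that distortion is also logarithmic loss. Rounding the decoder's estimates to a finite set of positive distributions costs arbitrarily little, so Theorem~\ref{th:log} holds with \eqref{eq:D} replaced by $D\ge H(Y_p|V,Y)$. Under Assumption~\ref{as:io}, the minimum rate is therefore
\begin{align*}
\min_{P_{V|X}}\ &I(X;V|Y)\\
\text{s.t. }\ &I(Y_p;V,Y)\ge H(Y_p)-D,\\
&I(S;Z)+(1-\tau)I(V;S|Z)\le L.
\end{align*}
For $Y=Z$ we have $\tau=0$, and this is the secure information bottleneck of \cite{kc}. The program above extends it to arbitrary side information.

\subsection{Example}
In case (a) of Section~\ref{sec:ex}, $\tau=\min\{1,(1-2p)/(1-e)\}$, and the minimum leakage in $\mathcal R_{\log}$ is $\max\{2p-e,0\}$. In case (b), $\tau=1-2p/e$ and the minimum leakage is $1-e+2p$. For $p=0.1$ and $e=0.36$ in case (b), the leakage is $1$ against an unbounded eavesdropper, $0.947$ under Definition~\ref{def:hill}, and $0.84$ under Definition~\ref{def:log}.

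\appendices
\section{Quantization and Binning}\label{app:quant}
We first reduce lossy coding to lossless delivery of a function of the source.

\begin{lemma}\label{lem:quant}
Fix $P_{V|X}$, $g$, $\delta>0$, and finitely many outputs $B$ of channels with input $X$. For large $b$ there is a function $F=(V_1,\ldots,V_b)$ of $X^b$ such that the reconstructions $g(V_i,Y_i)$ have average distortion at most $E[d(Y_p,g(V,Y))]+\delta$, and
\begin{gather}
|H(F|B^b)-bI(V;X|B)|\le b\delta\quad\text{for each }B,\label{eq:q1}\\
\UI(F;Y^b\backslash Z^b)\ge b(\UI(V;Y\backslash Z)-\delta).\label{eq:q2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Put $\eta=\delta/3$ and $u=\UI(V;Y\backslash Z)$. Typicality tolerances tend to zero slowly with $b$. Draw $\lceil2^{b(I(V;X)+\eta)}\rceil$ codewords from $P_V^b$. Let $F$ be the first codeword jointly typical with $X^b$, or the first codeword if there is none. By the covering and conditional typicality lemmas \cite{ck}, for most codebooks $F$ is jointly typical with all the sources with probability $1-o(1)$. This gives the distortion bound. With $J$ a uniform index, it also gives
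\begin{align*}
H(F|B^b)&=I(F;X^b|B^b)\ge bI(V_J;X_J|B_J)\\
&=b(I(V;X|B)-o(1)).
\end{align*}

Fix $(y^b,z^b)$. By compactness, a joint type $Q$ whose marginals are within $o(1)$ of $P_{VY}$ and $P_{VZ}$ has $I_Q(V;Y,Z)\ge I(V;Z)+u-o(1)$. The number of codewords typical with both $y^b$ and $z^b$ is thus binomial with mean at most $2^{b(a+\eta+o(1))}$, where $a=I(V;X|Z)-u\ge0$. By the Chernoff bound it exceeds $2^{b(a+2\eta)}$ with doubly exponentially small probability. Hence most codebooks obey this bound for all $(y^b,z^b)$.

Under every coupling of $P_{FY^b}$ and $P_{FZ^b}$, both typicality events have probability $1-o(1)$. Fano's inequality gives $H(F|Y^b,Z^b)\le b(a+2\eta+o(1))$ for all these couplings. Subtracting this from the lower bound on $H(F|Z^b)$ proves \eqref{eq:q2}. The same count for a single sequence of outputs $B$, with $a=I(V;X|B)$, proves the upper bound in \eqref{eq:q1}.
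\end{IEEEproof}

Applying \eqref{eq:q1} to $B$ and to $(S,B)$ gives
\begin{equation}\label{eq:q3}
I(F;S^b|B^b)\le b(I(V;S|B)+2\delta).
\end{equation}

Now treat $b$ symbols as one letter, so that $F$ is a function of $X$. Split $n$ letters into blocks of length $k=\lceil c\log n\rceil$. Letters that do not fill a block are left undescribed, at a cost of $o(1)$ in distortion. Apply to each block a Slepian--Wolf code of rate $H(F|Y)+\delta$ and error probability $2^{-\Omega(k)}$ \cite{ck}. Its tables have polynomial size. This gives efficient deterministic maps $\bin$ and $\dec$.

For $\epsilon>0$, write $f^n\sim y^n$ if the joint type of every block is within $\epsilon$ of $P_{FY}$. Given $\epsilon$ and $\delta$, we always take $c$ so large that
\begin{equation}\label{eq:corr}
\Pr\{\dec(\bin(F^n),Y^n)=F^n,\ F^n\sim Y^n\}\to1.
\end{equation}

\section{Obfuscated Typicality Tests}\label{app:test}
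Circuits that are compared under $\iO$ are padded to a common polynomial size. Since distinguishers are circuit families, a relation $\approx$ that holds for every fixed value of some variables also holds jointly with those variables. We use this without comment. The symbol $\bot$ denotes rejection, and also the circuit that always rejects. We write $\G^*$ for a pseudorandom generator with whatever polynomial stretch is needed.

Fix $0<\rho<\UI(F;Y\backslash Z)$. The next lemma says that, given $Z^n$, the sequence $F^n$ is a random word of a code of rate $\rho$ that is efficiently list decodable from \emph{every} $y^n$. The decoder is a form of sequential decoding \cite{woz}.

\begin{lemma}\label{lem:tree}
For small $\epsilon$ there are variables $(\Sigma,\alpha)$, jointly distributed with $(F^n,Z^n)$, with the following properties.
\begin{enumerate}
\item[(a)] $\Sigma$ contains $Z^n$, an integer $\kappa=O(n)$, and circuits $\Tree$ and $\List$ of polynomial size.
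\item[(b)] Given $\Sigma$, the string $\alpha$ is uniform on $\{0,1\}^\kappa$, and $F^n=\Tree(\alpha)$.
\item[(c)] Except with negligible probability over $\Sigma$, we have $\kappa\ge\rho n$ and, for every $y^n$,
\[
\List(y^n)=\{\alpha':\Tree(\alpha')\sim y^n\},\quad|\List(y^n)|\le n^2.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose $\rho<\rho_1<\rho_2<\rho_3<\UI(F;Y\backslash Z)$. By compactness, for small $\epsilon$ every $Q$ whose marginals are within $\epsilon$ of $P_{FY}$ and $P_{FZ}$ has $I_Q(F;Y|Z)\ge\rho_3$.

Put into $\Sigma$ the sequence $Z^n$ and the joint type of $(F,Z)$ on each block. Call a block good if this type is within $\epsilon$ of $P_{FZ}$. Put the values of $F$ on the other blocks into $\Sigma$ as well. Given these data, the good blocks of $F^n$ are independent, and the $j$th is uniform on a conditional type class $\mathcal T_j$. By type counting, for any block of $y$-values the fraction of $\mathcal T_j$ whose joint type with it is within $\epsilon$ of $P_{FY}$ is at most
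\begin{equation}\label{eq:frac}
(k+1)^{2|\mathcal F||\mathcal Y||\mathcal Z|}\,2^{-k\rho_3}\le2^{-k\rho_2}
\end{equation}
for large $n$.

Build a tree with one level for each good block and $M=2^{\lfloor k\rho_1\rfloor}$ children per node. Its leaves are indexed by $\{0,1\}^\kappa$. Blocks are good independently with probability $1-o(1)$, so $\kappa\ge\rho n$ except with probability $2^{-\Omega(n/k)}$.

Let $N=n^2$. Independently for each level $j$, label its nodes by $NM$-wise independent uniform elements of $\mathcal T_j$. Such a labeling has a circuit of polynomial size: for each prime factor $r$ of $|\mathcal T_j|$, counted with multiplicity, take one coordinate of a random polynomial of degree less than $NM$ over a large enough extension of $\mathbb F_r$. Put the labeling into $\Sigma$. Let $\Tree(\alpha')$ fill the good blocks with the labels on the path to $\alpha'$, and the other blocks with their stored values. Draw $\alpha$ uniformly. The sequence $\Tree(\alpha)$ has the conditional law of $F^n$, so we may set $F^n=\Tree(\alpha)$. This gives (b).

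On input $y^n$, the circuit $\List$ searches the tree from the root. It keeps a child if its label has joint type within $\epsilon$ of $P_{FY}$ with the corresponding block of $y^n$, and it expands only kept nodes. It aborts once $N$ nodes have been kept. If it does not abort, it returns the kept leaves $\alpha'$ with $\Tree(\alpha')\sim y^n$, which is the required list.

For fixed $y^n$ the search reads at most $NM$ labels, so they behave as independent labels. By \eqref{eq:frac}, it aborts with probability at most
\[
\binom{NM}{N}2^{-k\rho_2N}\le\big(3M2^{-k\rho_2}\big)^N\le2^{-N}.
\]
A union bound over the $|\mathcal Y|^n$ inputs proves (c).
\end{IEEEproof}

We also need the following form of Zhandry's subspace hiding \cite{zha}.

\begin{lemma}\label{lem:sub}
Let Assumption~\ref{as:io} hold. Let $\Pi[\mathcal A]$ be a circuit of polynomial size that calls a membership test for $\mathcal A\subseteq\mathbb F_2^\kappa$. Let $a\in\mathbb F_2^\kappa$, and let $K$ be a uniformly random subspace of codimension $\lceil\sqrt n\rceil\le\kappa$. Then $\iO(\Pi[\{a\}])\approx\iO(\Pi[a+K])$.
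\end{lemma}
\begin{IEEEproof}
Let $K'$ be a subspace of codimension $m>\lceil\sqrt n\rceil$, and let $\ell:\mathbb F_2^\kappa\to\mathbb F_2^m$ be linear with kernel $K'$. Consider the test that accepts $x$ if $\ell(x-a)=0$ or $\G(\ell(x-a))=\beta$.

If $\beta$ is uniform, this tests membership in $a+K'$, except with probability $2^{-m}$. If $\beta=\G(u)$ for uniform $u$, then by injectivity it tests membership in $a+\ell^{-1}\{0,u\}$. Unless $u=0$, this enlarges $K'$ by one uniformly random dimension. Security of $\G$ and $\iO$ makes the enlargement undetectable. Start from $K'=\{0\}$ and repeat at most $\kappa$ times.
\end{IEEEproof}

\begin{lemma}\label{lem:test}
Let Assumption~\ref{as:io} hold, with $\rho,\epsilon$ as in Lemma~\ref{lem:tree}. Let $P_{f^n}(y^n)$ be computed from $(f^n,y^n)$ by a circuit of polynomial size, and equal $\bot$ unless $f^n\sim y^n$.
\begin{enumerate}
\item[(a)] We have $(\iO(P_{F^n}),Z^n)\approx(\iO(\bot),Z^n)$.
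\item[(b)] If $Y\preceq(S,Z)$, there is $\tilde P$ such that $(\iO(P_{F^n}),S^n,Z^n)\approx(\tilde P,S^n,Z^n)$ and
\[
I(S^n;\tilde P|Z^n)\le n(I(F;S|Z)-\rho)+o(n).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $(\Sigma,\alpha)$ from Lemma~\ref{lem:tree}, conditionally independent of the other sources given $(F^n,Z^n)$. We may assume that part (c) of that lemma holds. On the remaining negligible event, set $\tilde P=\bot$.

On input $y^n$, let $\Pi[\mathcal A]$ find the first $\alpha'\in\List(y^n)\cap\mathcal A$ and return $P_{\Tree(\alpha')}(y^n)$. If there is none, it returns $\bot$. Then $\Pi[\{\alpha\}]$ and $P_{F^n}$ agree on every input, so their obfuscations are indistinguishable.

(a) As in \cite{ijlsz}, implement the test $\alpha'=\alpha$ as $\G(\alpha')=\beta$, where $\beta=\G(\alpha)$. Given $\Sigma$, the seed $\alpha$ is uniform and is used nowhere else. We may therefore replace $\beta$ by a uniform string. Except with negligible probability this string has no preimage, and the circuit always rejects.

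(b) Let $\tilde P=\iO(\Pi[\alpha+K])$, with $K$ as in Lemma~\ref{lem:sub} and the membership test built from $K$ and the coset alone. Lemma~\ref{lem:sub}, applied for each fixed $(\Sigma,\alpha,S^n)$, gives indistinguishability. Given $K$, the coset has $\lceil\sqrt n\rceil$ bits, so
\[
I(S^n;\tilde P|Z^n)\le I(S^n;\Sigma|Z^n)+\lceil\sqrt n\rceil.
\]
Moreover,
\begin{align*}
I(S^n;\Sigma|Z^n)&=I(S^n;\Sigma,\alpha|Z^n)-I(S^n;\alpha|\Sigma)\\
&\overset{(a)}{=}nI(F;S|Z)-E[\kappa]+H(\alpha|\Sigma,S^n)\\
&\overset{(b)}{\le}n(I(F;S|Z)-\rho)+o(n).
\end{align*}
Here $(a)$ follows from $F^n=\Tree(\alpha)$ and the con-\linebreak ditional independence above. For $(b)$, generate $Y'^n$ from $(S^n,Z^n)$ by the degrading channel. By \eqref{eq:corr}, $\alpha\in\List(Y'^n)$ with probability $1-o(1)$. Fano's inequality then gives $H(\alpha|\Sigma,S^n)=o(n)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:free}}\label{app:free}
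\emph{Proof of Achievability}: We describe a scheme for any $B$ with $Y\not\preceq B$, that is, with $\UI(X;Y\backslash B)>0$. Let $\nu=\lceil n^\theta\rceil$. The encoder draws $u\in\{0,1\}^\nu$ and sends two strings.

The first is an obfuscation of the circuit that returns $u$ on input $y^\nu$ if $X^\nu\sim y^\nu$, and $\bot$ otherwise. Here we use Appendix~\ref{app:test} with $(X,B,\nu)$ in place of $(F,Z,n)$. The length of this string is polynomial in $\nu$, so it is $o(n)$ for small fixed $\theta>0$.

For the second string, the encoder quantizes and bins the other $n-\nu$ symbols as in Appendix~\ref{app:quant}, and adds $\G^*(u)$ modulo two.

With probability $1-o(1)$, the decoder obtains $u$ and then the quantized sequence. By Lemma~\ref{lem:quant}, the rate and distortion approach \eqref{eq:R} and \eqref{eq:D}.

For fixed $u$ and fixed sources at the last $n-\nu$ positions, Lemma~\ref{lem:test}(a) replaces the first string by $\iO(\bot)$. Then $u$ appears only in $\G^*(u)$, and the second string can be replaced by a uniform one. Thus
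\begin{equation}\label{eq:null}
(W,B^n)\approx(W_0,B^n),
\end{equation}
where $W_0$ is independent of all sources. Taking $B=(S,Z)$ and $\tilde O=W_0$ gives the leakage $I(S;Z)$.

\emph{Proof of Converse}: The bound $L\ge I(S;Z)$ follows from \eqref{eq:leak}. The rest is the Wyner--Ziv converse \cite{wz}, which we record in a form needed later.

Let $\gamma_i(o,y^{n\setminus i}):\mathcal Y\to\hat{\mathcal Y}_p$ be the $i$th output of the decoder as a function of $y_i$. It is computed with $|\mathcal Y|$ calls to the decoder. For a map $\gamma:\mathcal Y\to\hat{\mathcal Y}_p$, put
\[
\bar d(x,\gamma)=E[d(Y_p,\gamma(Y))\mid X=x].
\]
Given $X_i$, the variable $V_i=\gamma_i(O,Y^{n\setminus i})$ is independent of the other sources at position $i$. Also, $I(O;X^n|Y^n)\ge\sum_iI(O,Y^{n\setminus i};X_i|Y_i)$. An $(R,D,\delta)$-code therefore satisfies
\begin{align}
\textstyle\sum_iI(V_i;X_i|Y_i)&\le n(R+\delta),\label{eq:wzR}\\
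\textstyle\sum_iE[\bar d(X_i,V_i)]&\le n(D+\delta).\label{eq:wzD}
\end{align}
Take $V=(J,V_J)$ with $J$ uniform, apply the support lemma \cite{ck}, and let $\delta\to0$.

\section{Proof of Theorem \ref{th:ui}: Achievability}\label{app:ach}
Sending $\iO(P_{F^n})$ would give the desired leakage, but this string is much longer than $n$ bits. The next lemma moves the long part into the public code. Its proof uses the punctured programs method \cite{sw}.

\begin{lemma}\label{lem:short}
Let Assumption~\ref{as:io} hold. Let $\Gamma(\mu,y^n)$ be a circuit of polynomial size, and fix a polynomial size bound. There are an efficient generator and an efficient encoder that maps $(C,\mu)$ to $W$ of length $|\mu|+O(\sqrt n)$, such that $\Gamma(\mu,y^n)$ is efficiently computable from $(C,W,y^n)$. There is also an efficient algorithm $\Sim$ such that
\[
(C,W)\approx\Sim(P)
\]
for every $\mu$ and every circuit $P$ within the size bound that computes $\Gamma(\mu,\cdot)$.
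\end{lemma}
\begin{IEEEproof}
Put $\lambda=\lceil n^{1/4}\rceil$. We use two standard consequences of the existence of $\G$.
\begin{itemize}
\item There is an injective commitment $\Com(u,\omega)$ to $u\in\{0,1\}^\lambda$, with $O(\lambda^2)$ random bits $\omega$ and $O(\lambda^2)$ output bits. Commitments to any two values are indistinguishable. It commits to each bit $u_j$ by $(\G(a_j),r_j,\langle a_j,r_j\rangle\oplus u_j)$, with $a_j,r_j$ uniform \cite{gl}.
\item There is a puncturable pseudorandom function $\Phi$. For any point fixed in advance, one can derive a key that evaluates $\Phi$ at all other points, while the value at that point remains pseudorandom given this key \cite{sw}.
\end{itemize}

The generator draws a key for $\Phi$ and publishes obfuscations of two circuits. The first maps $(r,w_2,w_3)$ to $\Phi(\G(r),w_2,w_3)$. The second, on input $(w_1,w_2,w_3,w_4,y^n)$, computes
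\[
(u,\omega)=w_4\oplus\Phi(w_1,w_2,w_3).
\]
It returns $\Gamma(w_2\oplus\G^*(u),y^n)$ if $\Com(u,\omega)=w_3$, and $\bot$ otherwise.

The encoder draws $r,u\in\{0,1\}^\lambda$ and $\omega$. Using the first circuit, it sends
\begin{align*}
w_1&=\G(r),&w_2&=\mu\oplus\G^*(u),\\
w_3&=\Com(u,\omega),&w_4&=(u,\omega)\oplus\Phi(w_1,w_2,w_3).
\end{align*}
The length is as claimed, and the second circuit computes $\Gamma(\mu,y^n)$ from $(W,y^n)$. We now make four indistinguishable changes.
\begin{enumerate}
\item Replace $w_1$ by a uniform string, computing $w_4$ with the key. Except with negligible probability, $w_1$ is outside the range of $\G$.
\item Puncture the key at $(w_1,w_2,w_3)$ in both circuits. On inputs that begin with this triple, let the second circuit return $P(y^n)$ if the fourth entry is $w_4$, and $\bot$ otherwise. The first circuit never uses the punctured point. The second computes the same function as before because $\Com$ is injective. Security of $\iO$ applies to both.
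\item Replace $w_4$ by a uniform string, using pseudorandomness at the punctured point.
\item Replace $w_3$ by a commitment to zero. Then $u$ appears only in $\G^*(u)$, so replace $w_2$ by a uniform string.
\end{enumerate}
The result can be sampled from $P$ alone, which defines $\Sim$.
\end{IEEEproof}

By Lemma~\ref{lem:quant} and \eqref{eq:q3}, it suffices to deliver a function $F$ of $X$ losslessly, at rate approaching $H(F|Y)$ and leakage approaching $I(S;F,Z)-\UI(F;Y\backslash Z)$. If $\UI(F;Y\backslash Z)=0$, send $\bin(F^n)$ and take $\tilde O=O$. Otherwise choose $\rho$ and $\epsilon$ as in Appendix~\ref{app:test}.

Represent sequences $f^n$ as binary vectors. The encoder draws a seed $\sigma$ of $\lceil\sqrt n\rceil$ bits and expands it by $\G^*$ into a binary matrix $H_\sigma$ with $\lceil\sqrt n\rceil$ rows. It applies Lemma~\ref{lem:short} to
\[
\mu=(\bin(F^n),\ \sigma,\ H_\sigma F^n).
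\]
The circuit $\Gamma(\mu,y^n)$ computes $\hat f^n=\dec(\bin(F^n),y^n)$. It returns $\hat f^n$ if $\hat f^n\sim y^n$ and $H_\sigma\hat f^n=H_\sigma F^n$, and $\bot$ otherwise. The rate is $H(F|Y)+\delta+o(1)$, and by \eqref{eq:corr} the decoder recovers $F^n$ with probability $1-o(1)$.

To analyze the leakage, fix $F^n=f^n$. Let $\Pi[\mathcal A]$ compute $\hat f^n=\dec(\bin(f^n),y^n)$ and return it if $\hat f^n\sim y^n$ and $\hat f^n\in\mathcal A$, and $\bot$ otherwise. Put $P_{f^n}=\Pi[\{f^n\}]$. Then
\begin{align*}
(C,W)&\overset{(a)}{\approx}\Sim(\iO(\Pi[f^n+\ker H_\sigma]))\\
&\overset{(b)}{\approx}\Sim(\iO(\Pi[f^n+K]))\\
&\overset{(c)}{\approx}\Sim(\iO(P_{f^n})),
\end{align*}
where $(a)$ is Lemma~\ref{lem:short}, $(b)$ replaces $H_\sigma$ by a uniform matrix, which has full rank except with negligible probability, and $(c)$ is Lemma~\ref{lem:sub}.

These relations hold for every $f^n$, hence jointly with $(S^n,Z^n)$. The circuit $P_{f^n}$ rejects unless $f^n\sim y^n$. With $\tilde O=\Sim(\tilde P)$, Lemma~\ref{lem:test}(b) gives \eqref{eq:ind} and
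\[
I(S^n;\tilde O,Z^n)\le n(I(S;F,Z)-\rho)+o(n).
\]
Letting $\rho\uparrow\UI(F;Y\backslash Z)$ completes the proof.

\section{Proof of Theorem \ref{th:ui}: Converse}\label{app:conv}
Fix an $(R,D,\delta)$-code and $\tilde O$ satisfying \eqref{eq:ind} and \eqref{eq:leak}. The variable $\tilde O$ need not obey any Markov or rate constraint, so the usual converse does not apply to it. We instead certify its leakage by an efficient test. The test resembles bits-back coding \cite{hvc}.

\begin{lemma}\label{lem:cert}
Suppose that an efficient algorithm, given $(O,S^n,Z^n)$ and an independent random string $\omega$, samples $Y'^n$ and computes $V_1,\ldots,V_n$ in alphabets of polynomial size. Suppose that for some channels $Q_i$:
\begin{enumerate}
\item[(a)] $V_i$ is a fixed function of $(O,\omega,Y'^n,S_{i+1}^n,Z^n)$;
\item[(b)] for every input and every $\omega$, the probability of $y'^n$ is $\prod_iQ_i(y'_i|v_i,s_i,z_i)$;
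\item[(c)] for the actual code, $Q_i$ is the conditional law of $Y'_i$ given $(V_i,S_i,Z_i)$.
\end{enumerate}
Then, with the right side evaluated for the actual code,
\[
I(S^n;\tilde O|Z^n)\ge\sum_{i=1}^n[I(V_i;S_i|Z_i)-I(V_i;Y'_i|Z_i)]-O(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $p_i$ be the law of $(V_i,Y'_i,S_i,Z_i)$ for the actual code, with undefined conditionals chosen arbitrarily. Set
\[
T=\prod_{i=1}^n\frac{p_i(y'_i|z_i)\,p_i(s_i|v_i,y'_i,z_i)}{P_{S|Z}(s_i|z_i)\,Q_i(y'_i|v_i,s_i,z_i)}.
\]
By (c) and Bayes' rule, $E[\log T]$ is the sum in the statement.

Now fix any $(o,\omega,z^n)$, draw $S^n$ from $P_{S|Z}^n(\cdot|z^n)$, and run the algorithm. By (b), the mean of $T$ is at most the sum of the numerator over $(s^n,y'^n)$. By (a) we can sum over $s_1,s_2,\ldots,s_n$ in this order and then over $y'^n$, which gives one.

Let $\xi$ be $\log T$ clipped to $[0,n^2]$. In the experiment just described, $2^\xi$ has mean at most two. The variational formula for relative entropy therefore gives
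\[
I(S^n;\tilde O|Z^n)\ge\tilde E[\xi]-1,
\]
where $\tilde E$ refers to a run on $(\tilde O,S^n,Z^n)$.

All tables in $T$ have polynomial size. An efficient algorithm can thus compute $\xi$ to within $o(1)$, except with negligible probability. Accepting with probability $\xi/n^2$ and using \eqref{eq:ind} shows that $\tilde E[\xi]=E[\xi]+o(1)$. Finally, (b) gives $\Pr\{\log T>a\}\le2^{O(n)-a}$ for all $a$. Hence $E[\xi]\ge E[\log T]-o(1)$.
\end{IEEEproof}

\emph{Cases (ii) and (iii)}: Generate $Y'^n$ memorylessly by the degrading channel, applied to $S^n$ in case (ii) and to $Z^n$ in case (iii). Let $V_i=\gamma_i(O,Y'^{n\setminus i})$. Since $(O,X^n,Y'^n)$ has the law of $(O,X^n,Y^n)$, these variables satisfy \eqref{eq:wzR} and \eqref{eq:wzD}. Lemma~\ref{lem:cert} applies. In both cases $I(V_i;Y'_i|Z_i)=\UI(V_i;Y_i\backslash Z_i)$: both sides equal $I(V_i;Y_i)$ in case (ii), and zero in case (iii). Hence
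\begin{equation}\label{eq:sum}
n(L+\delta)\ge\sum_{i=1}^n[I(S_i;V_i,Z_i)-\UI(V_i;Y_i\backslash Z_i)]-O(1).
\end{equation}

\emph{Case (i)}: The test can compute $X^n$. We want to draw $Y'_i$ from the coupling that attains the unique information. This changes the law of $(X_i,Y'_i)$, and the decoder may detect the change and stop working. To prevent this, we include in $V_i$ the effect of $y_i$ on all future distortion.

For $0\le i\le n$, define
\[
\Psi_i(o,y^i,x_{i+1}^n)=E\sum_{j>i}\bar d\big(x_j,\gamma_j(o,\bar Y^{n\setminus j})\big).
\]
Here $\bar Y^i=y^i$, and the remaining $\bar Y_l\sim P_{Y|X}(\cdot|x_l)$ are independent. Thus $\Psi_n=0$, and $E[\Psi_0(O,X^n)]\le n(D+\delta)$ by \eqref{eq:wzD}. For $i=1,\ldots,n$, the test does the following.
\begin{enumerate}
\item It draws fresh $\bar Y_{i+1}^n$ from $X_{i+1}^n$ and computes the map $\hat\gamma_i=\gamma_i(O,(Y'^{i-1},\bar Y_{i+1}^n))$.
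\item For each $y\in\mathcal Y$, it estimates $\Psi_i(O,(Y'^{i-1},y),X_{i+1}^n)$ by sampling, and rounds the estimate to a multiple $\psi_i(y)$ of $1/n$. By Hoeffding's inequality, polynomially many samples give error at most $2/n$, except with probability $2^{-n}$. It sets $V_i=(\hat\gamma_i,\psi_i)$, which has $O(n^{2|\mathcal Y|})$ possible values.
\item It draws $Y'_i\sim Q_i(\cdot|V_i,Z_i)$, where $Q_i$ comes from a coupling that attains $\UI(V_i;Y_i\backslash Z_i)$.
\end{enumerate}
The tables $Q_i$ are defined inductively from the law of the actual code and are stored in the test. Let $\omega$ collect the random bits of steps 1 and 2, and put
\[
M_i=(O,\omega,Y'^{i-1},X_{i+1}^n).
\]
Then $V_i$ is a function of $M_i$. In turn, $M_i$ is generated from $(X^n,Z^{i-1})$ and independent randomness. This gives the Markov chain
\begin{equation}\label{eq:markov}
V_i-M_i-X_i-(Y_{p,i},S_i,Y_i,Z_i),
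\end{equation}
so $P_{V_i|X_i}$ is a valid test channel. Since $X_{i+1}^n$ is a function of $(S_{i+1}^n,Z_{i+1}^n)$, Lemma~\ref{lem:cert} applies and gives \eqref{eq:sum}. It remains to bound the distortion and rate of these $V_i$.

\emph{Distortion}: Let $a_i=E[\Psi_i(O,Y'^i,X_{i+1}^n)]$. By the choice of $Q_i$, the pairs $(V_i,Y'_i)$ and $(V_i,Y_i)$ have the same law. Since $\psi_i$ is part of $V_i$,
\begin{align*}
a_{i-1}&\overset{(a)}{=}E[\bar d(X_i,\hat\gamma_i)]+E[\psi_i(Y_i)]+O(1/n)\\
&=E[\bar d(X_i,\hat\gamma_i)]+E[\psi_i(Y'_i)]+O(1/n)\\
&=E[\bar d(X_i,\hat\gamma_i)]+a_i+O(1/n),
\end{align*}
where $(a)$ separates the term $j=i$ in $\Psi_{i-1}$ and uses \eqref{eq:markov}. Summing over $i$ gives
\[
\textstyle\sum_iE[\bar d(X_i,\hat\gamma_i)]\le n(D+\delta)+O(1).
\]

\emph{Rate}: Let $r_i=I(O,\omega,Y'^i;X_{i+1}^n)$, so that $r_0\le n(R+\delta)$ and $r_n=0$. Put $r'_i=I(O,\omega,Y'^{i-1};X_{i+1}^n)$. The chain rule and independence of the source symbols give
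\[
r_{i-1}=r'_i+I(M_i;X_i),\qquad r_i\le r'_i+I(M_i;Y'_i).
\]
Therefore
\begin{align*}
r_{i-1}-r_i&\ge I(M_i;X_i)-I(M_i;Y'_i)\\
&\overset{(a)}{\ge}I(V_i;X_i)-I(V_i;Y'_i)\\
&\overset{(b)}{=}I(V_i;X_i|Y_i).
\end{align*}
Step $(a)$ holds because, given $V_i$, the variables $M_i-X_i-Z_i-Y'_i$ form a Markov chain, so that $I(M_i;Y'_i|V_i)\le I(M_i;X_i|V_i)$. Step $(b)$ uses \eqref{eq:markov} and the equality of the laws of $(V_i,Y'_i)$ and $(V_i,Y_i)$. Summing over $i$ gives \eqref{eq:wzR}.

\emph{Time sharing}: In all three cases, let $V=(J,V_J)$ with $J$ uniform. Let $g(V,\cdot)$ be the map $\mathcal Y\to\hat{\mathcal Y}_p$ contained in $V_J$. The rate, the distortion and $I(S;V,Z)$ are the averages of the corresponding terms above.

Every coupling for $V$ restricts to a coupling for $V_i$ given $J=i$, and satisfies $I(V;Y|Z)\ge I(V;Y|Z,J)$. Hence
\[
\UI(V;Y\backslash Z)\ge\frac1n\sum_{i=1}^n\UI(V_i;Y_i\backslash Z_i).
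\]
With \eqref{eq:sum}, this proves \eqref{eq:R}--\eqref{eq:L} up to $\delta+o(1)$.

\emph{Cardinality}: For a channel $q$ from $\mathcal Z$ to $\mathcal Y$, let $\phi_v(q)$ be the minimum of $D(Q\|P_{Z|V=v}\,q)$ over couplings $Q$ of $P_{Y|V=v}$ and $P_{Z|V=v}$. Set $\phi_v=\infty$ outside the set of channels. Each $\phi_v$ is convex and is finite at all positive channels, and
\[
\UI(V;Y\backslash Z)=\min_q\textstyle\sum_vP_V(v)\phi_v(q).
\]
At a minimizer $q^*$, the sum rule \cite[Theorem 23.8]{rock} gives subgradients $\zeta_v\in\partial\phi_v(q^*)$ with $\sum_vP_V(v)\zeta_v=0$.

By Carath\'eodory's theorem, we can reweight the posteriors $P_{X|V=v}$ so that at most $|\mathcal X|+|\mathcal Y||\mathcal Z|+3$ remain, while preserving $P_X$, this subgradient equation, $H(X|V,Y)$, the distortion, and
\[
\textstyle H(S|V,Z)+\sum_vP_V(v)\phi_v(q^*).
\]
The channel $q^*$ is still a minimizer, so \eqref{eq:R}--\eqref{eq:L} are unchanged. Letting $n\to\infty$ and $\delta\to0$ shows that $(R,D,L)\in\mathcal R^*$.

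\section{Proof of Theorem \ref{th:log}}\label{app:log}
For $t\in[0,1]$, draw $N\sim\mathrm{Binomial}(n,t)$ independently, and let $\mathcal D=\{\pi(1),\ldots,\pi(N)\}$. Each position belongs to $\mathcal D$ independently with probability $t$. We may therefore identify $(Z^n,\mathcal D,(S_i)_{i\in\mathcal D})$ with $Z_t^n$. Given $\mathcal D$, the order $\pi$ can be sampled without the sources.

\emph{Proof of Achievability}: If $\tau=0$, send the bins of Appendix~\ref{app:quant} unencrypted and use \eqref{eq:q3} with $B=Z$. Otherwise take $t<\tau$ and use the scheme of Appendix~\ref{app:free} with $B=Z_t$.

Fix an efficient predictor. Mix each prediction with the uniform distribution, with weight $1/n$. This raises the total loss by at most a constant and bounds each loss by $O(\log n)$.

The loss of the first $N$ predictions can now be evaluated efficiently from $(W,Z_t^n)$. By \eqref{eq:null}, replacing $W$ by $W_0$ changes its mean negligibly. Since $W_0$ is independent of the sources, this mean is at least $ntH(S|Z)-o(1)$.

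Even for an unbounded predictor, the remaining loss has mean at least
\[
H(S^n|W,Z_t^n)=n(1-t)H(S|Z)-I(S^n;W|Z_t^n).
\]
The message depends only on $X^\nu$, the quantized blocks and independent random bits. By \eqref{eq:q3},
\begin{align*}
I(S^n;W|Z_t^n)&\le n(I(V;S|Z_t)+2\delta)+o(n)\\
&=n((1-t)I(V;S|Z)+2\delta)+o(n).
\end{align*}
Adding the two losses and letting $t\uparrow\tau$ and $\delta\to0$ gives \eqref{eq:Llog}.

\emph{Proof of Converse}: If $\tau=1$, predict with $P_{S|Z}$ and use \eqref{eq:wzR} and \eqref{eq:wzD}. Otherwise $Y\preceq Z_\tau$.

The predictor draws $N$ with $t=\tau$ and uses $P_{S|Z}$ for the first $N$ symbols. It then knows $Z_\tau^n$ and generates $Y'^n$ by the degrading channel. For each remaining position $i$, it computes $V_i=\gamma_i(O,Y'^{n\setminus i})$ and predicts with $P_{S_i|V_iZ_i}$.

The variables $V_i$, defined in this way for all $i$, satisfy \eqref{eq:wzR} and \eqref{eq:wzD}. Moreover, $(V_i,S_i,Z_i)$ is independent of the event $i\in\mathcal D$. The expected total loss is therefore
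\[
nH(S|Z)-(1-\tau)\sum_{i=1}^nI(V_i;S_i|Z_i)+o(n).
\]
Time sharing and the support lemma give \eqref{eq:R}, \eqref{eq:D} and \eqref{eq:Llog} with $|\mathcal V|\le|\mathcal X|+2$.

\begin{thebibliography}{21}
\bibitem{kc} K.~Kittichokechai and G.~Caire, ``Privacy-constrained remote source coding,'' arXiv:1605.01880, 2016.
\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, pp. 2161--2183, 2014.
\bibitem{yam} H.~Yamamoto, ``A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~6, pp. 918--923, 1983.
\bibitem{vp} J.~Villard and P.~Piantanida, ``Secure multiterminal source coding with side information at the eavesdropper,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, pp. 3668--3692, 2013.
\bibitem{aal} S.~Asoodeh, F.~Alajaji, and T.~Linder, ``Lossless secure source coding: Yamamoto's setting,'' arXiv:1510.01783, 2015.
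\bibitem{ikls} Y.~Ishai, A.~Korb, P.~Lou, and A.~Sahai, ``Beyond the Csisz\'ar--K\"orner bound: Best-possible wiretap coding via obfuscation,'' in \emph{Proc. CRYPTO}, 2022.
\bibitem{ijlsz} Y.~Ishai, A.~Jain, P.~Lou, A.~Sahai, and M.~Zhandry, ``Computational wiretap coding from indistinguishability obfuscation,'' in \emph{Proc. CRYPTO}, 2023.
\bibitem{zha} M.~Zhandry, ``Quantum lightning never strikes the same state twice,'' in \emph{Proc. EUROCRYPT}, 2019.
\bibitem{sw} A.~Sahai and B.~Waters, ``How to use indistinguishability obfuscation: Deniable encryption, and more,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol.~28, no.~4, pp. 1364--1396, 1999.
\bibitem{rey} L.~Reyzin, ``Some notions of entropy for cryptography,'' in \emph{Proc. ICITS}, 2011.
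\bibitem{jls} A.~Jain, H.~Lin, and A.~Sahai, ``Indistinguishability obfuscation from well-founded assumptions,'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{rboj} J.~Rauh, P.~Kr. Banerjee, E.~Olbrich, and J.~Jost, ``Unique information and secret key decompositions,'' arXiv:1901.08007, 2019.
\bibitem{sc} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp. 7584--7605, 2014.
\bibitem{hrv} I.~Haitner, O.~Reingold, and S.~Vadhan, ``Efficiency improvements in constructing pseudorandom generators from one-way functions,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{woz} J.~M. Wozencraft and B.~Reiffen, \emph{Sequential Decoding}. MIT Press, 1961.
\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp. 1--10, 1976.
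\bibitem{gl} O.~Goldreich and L.~A. Levin, ``A hard-core predicate for all one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{hvc} G.~E. Hinton and D.~van Camp, ``Keeping the neural networks simple by minimizing the description length of the weights,'' in \emph{Proc. COLT}, 1993.
\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
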